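# Degrees of Freedom and Bias Bound the Cost of Convex Regularized Least Squares under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear rates for regularized least squares usually depend on a condition number, a restricted eigenvalue, or an error-bound constant. We show that when the observations contain white Gaussian noise, two statistical quantities can take their place. These are Stein's degrees of freedom $d$, evaluated at twice the noise level, and the squared bias $b$, measured in units of the noise variance. The result holds for every matrix, every signal, and every closed convex regularizer that is minimized at the origin and for which solutions exist. With high probability, a deterministic Krylov-type method with continuation reaches any accuracy $\varepsilon$ below the noise variance in $O(1+d+b)$ gradient evaluations, up to factors logarithmic in $1/\varepsilon$, in $d+b$, and in the size of the data. Its subproblems need only the proximal operator of the regularizer, which is called a number of times polynomial in the iteration count and logarithmic in the remaining parameters. Non-polyhedral cases are covered, including group-separable norms, total variation, and complex data. For every norm regularizer, the linear dependence on $d$ cannot be improved in the worst case.**

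***Index Terms*—Sparse Reconstruction, Degrees of Freedom, Krylov Methods, Continuation, Smoothed Analysis.**

## I. Introduction

### A. Problem Formulation

We study the problem

$$\min_x\ \phi(x):=f(x)+\tau c(x),\qquad f(x)=\tfrac12\|y-Ax\|^2, \tag{1}$$

where $A\in\mathbb R^{k\times n}$, $\tau>0$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $c:\mathbb R^n\to[0,\infty]$ is closed and convex with $c(0)=0$, and the minimum $\phi^*$ is attained for all $y$ and $\tau$. Attainment holds, for example, when $c$ is coercive, polyhedral, or a seminorm. Complex problems are included by separating real and imaginary parts.

As in the SpaRSA framework of Wright, Nowak, and Figueiredo [1], an algorithm may evaluate $f$ and $\nabla f$, and may solve the proximal problem

$$\min_z\ \tfrac12\|z-a\|^2+\frac{\tau}{\alpha}\,c(z) \tag{2}$$

for any $a\in\mathbb R^n$ and $\alpha>0$. The observations are

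$$y=\mu+\sigma g,\qquad g\sim N(0,I_k), \tag{3}$$

where $A$ and $\mu$ are fixed and arbitrary. Usually $\mu=Ax_{\rm true}$.

The minimizer $x^*$ need not be unique, but the fit $u(y)=Ax^*$ is unique and is a nonexpansive function of $y$. Our bounds use the two numbers

$$d=\mathbb E\,[\operatorname{div}u(\mu+2\sigma g)],\qquad b=\frac{\|\mu-u(\mu)\|^2}{\sigma^2}. \tag{4}$$

The first is the number of *degrees of freedom* of the estimator [2] at noise level $2\sigma$. It never exceeds the expected number of nonzeros of the solution at that noise level. The second is the squared bias that the regularizer causes on clean data.

Three questions run through [1].

- Can a single method be efficient for all regularizers for which (2) is easy?
- Why do such methods slow down for small $\tau$, and why does continuation help?
- How does the cost of a statistically adequate solution compare with that of a highly accurate one?

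The questions are hardest when $A$ is deterministic and very coherent, as in deconvolution, brain imaging, and spectral estimation. In those applications only the noise is random. We show that this randomness is enough to give a quantitative answer.

### B. Overview of the Proposed Approach

The method keeps a subspace $U\subset\mathbb R^k$ that contains $y$. It solves (1) with $A$ replaced by its projection onto $U$, and then adds to $U$ the image under $A$ of the point it found. Each step costs one gradient evaluation. There is no step length, and neither $\sigma$, $d$, nor $b$ is an input.

For $0<\varepsilon\le\sigma^2$, and with high probability over the noise, we prove the following. Here $\tilde O$ hides logarithmic factors that are given explicitly in the theorems.

(a) From any $x^0$, the method reaches accuracy $\varepsilon$ in $\tilde O(1+d)+O(\|A(x^0-x^*)\|^2/\sigma^2)$ steps (Theorem 1).

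(b) With continuation in $\tau$, it needs $\tilde O(1+d+b)$ steps from a cold start (Theorem 2).

Neither bound involves any conditioning of $A$ or $c$. For every norm $c$, order $d$ products with $A$ or $A^T$ are necessary in the worst case, even for randomized algorithms (Theorem 3).

The proof has two parts. Each step either brings $U$ appreciably closer to the optimal fit, or exposes a new direction, orthogonal to all earlier ones, along which the regularizer is nearly affine. Many such directions at one scale force the degrees of freedom to be large near $y$. We then show that Gaussian noise makes this exponentially unlikely at every scale below $\sigma$.

### C. Related Work

For convex problems, SpaRSA has rate $O(1/t)$ [3], and accelerated methods have rate $O(1/t^2)$ [4]. Ouyang [5] recently obtained $O(1/t^3)$ for quadratics on the $\ell_1$ ball. For worst-case data in high dimension, polynomial dependence on $1/\varepsilon$ is unavoidable [6]. Linear rates follow from error bounds [7], but their constants can be arbitrarily poor. Linear rates also follow from restricted eigenvalue conditions, with or without continuation [8], [9], and those conditions fail for coherent matrices.

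The closest results come from sketching. The iterative Hessian sketch of Pilanci and Wainwright [10] converges linearly for constrained least squares once the sketch size exceeds a multiple of the squared Gaussian width of a transformed tangent cone at the solution. That squared width can be much larger than $d$. For $A=I$, $\mu=0$, and a Euclidean ball of radius $\sigma$, it is of order $k$, whereas $d\le\sqrt k/2$. For ridge regression and smooth strongly convex regularizers, the sketch size can be reduced to the effective dimension [11], [12]. In the ridge case, that dimension equals $d$. Our results extend this role of the effective dimension to nonsmooth regularizers, with a method that is deterministic and uses only gradients.

Our setting is a smoothed analysis [13] in which only $y$ is perturbed. The smoothed analysis of the LASSO path in [14] perturbs the matrix.

Several ingredients are borrowed.

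- The basic step is a form of constraint aggregation [15]. For ridge regression it generates the Golub–Kahan subspaces [16].
- Continuation in $\tau$ comes from [1], [17].
- The reduction of a diagonal-plus-low-rank subproblem to a small dual problem appears in [18].
- The relation between degrees of freedom and sparsity is known [19].
- Our probabilistic lemma is related to work on localized Gaussian widths [20], conic intrinsic volumes [21], and second-order Stein identities [22]. It uses the Gaussian change of variables for monotone shifts [23].
- The lower bound is in the spirit of those for linear systems in [24], [25].

### D. Outline of the Paper

Section II describes the method and states its complexity for fixed $\tau$. Section III adds continuation. Section IV bounds $d$ and $b$ in examples and states the lower bound. The theorems are proved in the Appendix. We assume exact arithmetic, and $C$ denotes an absolute constant.

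## II. The Proposed Approach

### A. The Projected Problem

Let $U\ni y$ be a subspace of $\mathbb R^k$ with orthogonal projector $P$, and put $P^\perp=I-P$. Define

$$\psi(z)=\tfrac12\|y-PAz\|^2+\tau c(z)=\phi(z)-\tfrac12\|P^\perp Az\|^2. \tag{5}$$

Fix a target accuracy $\varepsilon$, and set $\varepsilon'=\varepsilon/(2k)$.

**Procedure** *Step*$(\tau)$

1. find $z$ with $\psi(z)\le\psi(x^*)+\varepsilon'$;
2. $p\leftarrow P^\perp Az$ and $r\leftarrow\|p\|$;
3. $U\leftarrow U+\operatorname{span}\{p\}$.

Line 1 does not require knowledge of $x^*$, since any $\varepsilon'$-minimizer of $\psi$ satisfies it. The value $\psi(x^*)$ is the same for all minimizers $x^*$.

**Algorithm** *Projection*

1. $U\leftarrow\operatorname{span}\{y,Ax^0\}$;
2. **repeat** *Step*$(\tau)$ **until** $r^2\le\varepsilon$;
3. return $z$.

Let $Q$ be an orthonormal basis of $U$, and write $\hat A=Q^TA$ and $\hat y=Q^Ty$. Then $\psi(z)=\frac12\|\hat y-\hat Az\|^2+\tau c(z)$.

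The matrix $\hat A$ can be maintained from gradients alone. Its first row is $-\nabla f(0)^T/\|y\|$, where $\|y\|^2=2f(0)$. Given $a=\nabla f(z)-\nabla f(0)=A^TAz$, we have $r^2=z^Ta-\|\hat Az\|^2$. If $r>0$, the new row of $\hat A$ is $(a-\hat A^T\hat Az)^T/r$, and the new entry of $\hat y$ is zero.

### B. Solving the Subproblems

The projected problem has only $m=\dim U$ rows, so it can be solved through an $m$-dimensional dual.

*Proposition 1:* Suppose a bound $R>0$ on the norm of some minimizer of (1) is known, and let $L=1+\|A\|^2R^2/\varepsilon'$. Then line 1 of *Step* can be carried out with

$$O\!\left(m^2\ln\big[L\,(2+\|y\|/\sqrt{\varepsilon'})\big]\right)$$

solutions of (2). Each is accompanied by $O(mn+m^2)$ arithmetic operations, and no further access to $A$ is needed.

*Proof:* Put $\alpha=\varepsilon'/R^2$. It suffices to minimize $\psi(z)+\frac\alpha2\|z\|^2$ to within $\varepsilon'/2$. The negative of the dual function is

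$$G(w)=\tfrac12\|w\|^2-w^T\hat y+\max_z\big\{w^T\hat Az-\tau c(z)-\tfrac\alpha2\|z\|^2\big\}.$$

The maximizer $z(w)$ solves (2) with $a=\hat A^Tw/\alpha$, and $\nabla G(w)=w-\hat y+\hat Az(w)$. The duality gap of the pair $(z(w),w)$ equals $\frac12\|\nabla G(w)\|^2$. We therefore need a point with $\|\nabla G(w)\|^2\le\varepsilon'$.

The function $G$ is 1-strongly convex and has an $L$-Lipschitz gradient. Since $\nabla G(0)=-\hat y$, its minimizer satisfies $\|w^*\|\le\|y\|$. Run the ellipsoid method with gradient cuts, starting from the ball of radius $\|y\|+\sqrt{\varepsilon'}$.

Cocoercivity gives $\nabla G(w)^T(w-w^*)\ge\|\nabla G(w)\|^2/L$. Hence, until the test is met, no cut removes any point within $\sqrt{\varepsilon'}/L$ of $w^*$. Each cut multiplies the volume by at most $e^{-1/(2m+2)}$ [26], which gives the bound. ∎

If $c(x)\ge\|x\|$, as for the $\ell_1$ and group-$\ell_2$ norms, one may take $R=\|y\|^2/(2\tau)$.

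### C. Termination Criterion

By (5) and line 1 of *Step*,

$$\phi(z)-\phi^*\le\tfrac12r^2+\varepsilon'. \tag{6}$$

The test $r^2\le\varepsilon$ therefore certifies that $\phi(z)-\phi^*\le\varepsilon$, for any data. Randomness affects only the running time.

### D. Convergence

For $0<\varepsilon\le\sigma^2$ and $0<\delta<1$, define

$$\Delta=1+d+\ln\frac{\ln(3\sigma^2/\varepsilon)}{\delta}. \tag{7}$$

*Theorem 1:* Let $y$ follow (3), and let $0<\varepsilon\le\sigma^2$. With probability at least $1-\delta$, simultaneously for all $x^0$, Algorithm *Projection* stops after at most

$$C\left(\frac{\|A(x^0-x^*)\|^2}{\sigma^2}+\Delta\ln\frac{3\Delta\sigma^2}{\varepsilon}\right)$$

steps.

The starting point may depend on $y$. In particular, any estimate whose fit is within $O(\sigma\sqrt d)$ of $u(y)$ can be refined to accuracy $\varepsilon$ in $\tilde O(1+d)$ steps.

## III. Warm Starting and Continuation

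For $x^0=0$, the first term in Theorem 1 is a signal-to-noise ratio. It is large in the regime where the noise and $\tau$ are both small, which is where [1] observes slow convergence. Continuation replaces this term by the bias, up to a logarithmic factor.

**Algorithm** *Continuation*

1. $U\leftarrow\operatorname{span}\{y\}$ and $N\leftarrow\max\{1,\lceil\log_2(\|y\|/\sqrt\varepsilon)\rceil\}$;
2. **for** $K=1,2,4,\dots$
3. &emsp; **for** $j=N,N-1,\dots,1$: perform *Step*$(2^j\tau)$ $K$ times;
4. &emsp; perform *Step*$(\tau)$ up to $NK$ times, returning $z$ as soon as $r^2\le\varepsilon$.

In *Step*$(2^j\tau)$, both $\psi$ and $x^*$ refer to the parameter $2^j\tau$. The subspace $U$ is never reset, and it is $U$ that carries the warm start. Doubling $K$ removes the need to know $d$ and $b$.

*Theorem 2:* Let $y$ follow (3), and let $0<\varepsilon\le\sigma^2$. With probability at least $1-\delta$, Algorithm *Continuation* returns $z$ with $\phi(z)-\phi^*\le\varepsilon$ after at most

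$$T=C\,(\Delta+b)\,\ln\frac{(\Delta+b)(3\sigma^2+\|y\|^2)}{\varepsilon}$$

steps.

The quantities $d$ and $b$ refer to the target value $\tau$ only. Nothing is assumed about the solutions for larger values. If $R$ bounds the norm of a minimizer for each value used, Proposition 1 shows that the whole run solves (2) at most $O(T^3)$ times, up to the logarithmic factor given there.

## IV. Examples and a Lower Bound

### A. Bounds on $d$ and $b$

*Proposition 2:*

(i) Fix a finite family of subspaces of $\mathbb R^n$. For almost every $y$, $\operatorname{div}u(y)$ is at most the dimension of any member of the family that contains a minimizer of (1).

(ii) If $c$ is the indicator of a set $X$ and $\mu\in AX$, then $b=0$ and $d\le\mathbb E\sup_{x\in X}g^TAx/(2\sigma)$.

(iii) Let $c$ be a norm with dual norm $c^\circ$, let $A\neq0$, and let $\mu=Ax_{\rm true}$. If $\Pr\{4\sigma c^\circ(A^Tg)>\tau\}\le(\operatorname{rank}A)^{-2}$, then

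$$d+b\le 3\tau c(x_{\rm true})/\sigma^2+4 .$$

*Proof:* (i) Let $V$ be a member of the family. The component of $u$ orthogonal to $AV$ is Lipschitz, so its derivative vanishes almost everywhere on its zero set. At those points the Jacobian of $u$ has range in $AV$. Its eigenvalues lie in $[0,1]$, so its trace is at most $\dim V$.

(ii) Here $u(\mu)=\mu$. Stein's identity [2] gives $d=\mathbb E\,g^Tu(\mu+2\sigma g)/(2\sigma)$.

(iii) Put $s=2\sigma$ and $\kappa=\tau c(x_{\rm true})$. Comparing with $x_{\rm true}$ on the clean data gives $\sigma^2b\le2\kappa$.

Let $\hat x$ solve the problem with data $\mu+sg$, and put $Z=sg^T(A\hat x-\mu)$. Then $\mathbb EZ=s^2d$, and comparison with $x_{\rm true}$ gives $\tau c(\hat x)\le\kappa+Z$. On the event $s\,c^\circ(A^Tg)\le\tau/2$, we have $Z\le(\tau c(\hat x)+\kappa)/2$, and hence $Z\le2\kappa$.

Let $\bar g$ be the projection of $g$ onto the range of $A$. In all cases, nonexpansiveness gives

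$$Z\le s\|\bar g\|\big(s\|\bar g\|+\sigma\sqrt b\big)\le2s^2\|\bar g\|^2+\sigma^2b/4.$$

Since $\mathbb E\|\bar g\|^4\le3(\operatorname{rank}A)^2$, the Cauchy–Schwarz inequality on the complementary event yields $s^2d\le\frac52\kappa+2\sqrt3\,s^2$. The claim follows. ∎

### B. Applications

By part (i), $d$ is at most the expected number of coordinates in active groups for a group-separable regularizer. For total variation, isotropic or not, it is at most the expected number of constant regions. Both expectations are taken at noise level $2\sigma$.

Part (iii) gives bounds that require no knowledge of the solution. Consider the complex spectral estimation problem of [1, Section IV-D], with $k$ equispaced samples, unit-norm sinusoids as columns, and the complex $\ell_1$ norm. Here $c^\circ(A^Hg)$ is at most the supremum of a random trigonometric polynomial of degree $k$. By Bernstein's inequality, this supremum is at most twice the maximum over $7k$ equispaced frequencies.

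A union bound then shows that $\tau=C\sigma\sqrt{\ln2k}$ satisfies the hypothesis of (iii). For this $\tau$,

$$d+b=O\big(1+\sqrt{\ln 2k}\;\|x_{\rm true}\|_1/\sigma\big).$$

The resulting number of steps is independent of the frequency grid and of the separation between the sinusoids. In contrast, the restricted eigenvalues of $A$ tend to zero as the grid is refined.

### C. A Lower Bound

*Theorem 3:* Let $c$ be any norm on $\mathbb R^n$, let $\sigma>0$, and let $100\le m\le n$. There are $\tau>0$ and a random $m\times n$ matrix $A$, independent of the noise, with the following properties for $\mu=0$.

First, $b=0$ and $d\le m$. Second, consider any algorithm, possibly randomized, that knows $c,\tau,\sigma,y$ and makes at most $m/20-1$ products with $A$ or $A^T$. With probability greater than $1/2$, its output satisfies $\phi(x)-\phi^*\ge\sigma^2/40$.

The dependence on $d$ in Theorems 1 and 2 is therefore optimal up to logarithmic factors.

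## V. Concluding Remarks

Under Gaussian noise, the degrees of freedom and the bias of a convex regularized least-squares estimator bound the cost of computing it to high accuracy, whatever the matrix.

The result has several limits. The loss is quadratic and the regularizer is convex. The quantity $d$ is taken at noise level $2\sigma$, and it can be much larger than its value at $\sigma$ when $\tau$ is close to a detection threshold. The method stores one row of length $n$ per step, its steps cost more than those of SpaRSA, and our constants are large. We report no experiments and make no claim about practical speed. We do not know whether the dependence on $b$ can be weakened, or whether the logarithm can be made additive for this method.

## Appendix

### A. Notation

Fix $y$ and $\tau$, and let $u^*=Ax^*$. Since $A^T(y-u^*)\in\tau\partial c(x^*)$, the function

$$\beta(x)=\tau c(x)-\tau c(x^*)-(y-u^*)^TA(x-x^*)$$

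is convex and nonnegative, and it vanishes at $x^*$. Expanding the square gives

$$\phi(x)-\phi^*=\beta(x)+\tfrac12\|A(x-x^*)\|^2. \tag{8}$$

Define

$$F(y)=\max_x\big\{y^TAx-\tfrac12\|Ax\|^2-\tau c(x)\big\}.$$

This is the conjugate of a 1-strongly convex function of $Ax$. Hence $F$ is convex, and $\nabla F=u$ is 1-Lipschitz. Its Hessian $J$ exists almost everywhere and satisfies $0\preceq J\preceq I$. Also $u(0)=0$, so $\|u(y)\|\le\|y\|$.

Let $g'$ be a standard Gaussian vector independent of everything else. For $s>0$, define

$$D(y,s)=\frac{2}{s^2}\,\mathbb E_{g'}\big[F(y+sg')-F(y)\big].$$

We use two other expressions for $D$. The definition of $F$ gives

$$\tfrac{s^2}{2}D(y,s)=\mathbb E_{g'}\max_x\big\{s\,g'^TA(x-x^*)-(\phi(x)-\phi^*)\big\}. \tag{9}$$

Differentiating in $s$ and applying Stein's identity gives

$$D(y,s)=\int_0^s\frac{2s'}{s^2}\,\mathbb E_{g'}\operatorname{tr}J(y+s'g')\,ds'. \tag{10}$$

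Thus $D(y,s)$ is an average of the degrees of freedom near $y$, at resolution $s$. We add a subscript to $u$, $F$, or $D$ when the regularization parameter differs from $\tau$.

### B. Counting Steps for Fixed Data

This subsection makes no assumption on $y$. Consider consecutive calls of *Step*$(\tau)$, indexed by $t=0,1,\dots$, and let $P_t$ be the projector before call $t$. Write

$$e_t=p_t/r_t,\qquad v_t=Az_t-u^*,\qquad q_t=P_t^\perp u^*,\qquad \gamma_t=e_t^Tu^*,$$

with $e_t=0$ if $r_t=0$. The nonzero $e_t$ are orthonormal, and

$$\|q_{t+1}\|^2=\|q_t\|^2-\gamma_t^2,\qquad e_t^Tv_t=r_t-\gamma_t. \tag{11}$$

*Lemma 1:* Every step satisfies

$$\beta(z_t)+\tfrac12\|v_t-p_t\|^2\le\gamma_tr_t+\varepsilon',\qquad \|q_t\|^2\le\gamma_tr_t+\varepsilon'. \tag{12}$$

*Proof:* We drop the index $t$. Since $P^\perp v=p-q$, equations (5) and (8) give

$$\begin{aligned}
\psi(z)-\psi(x^*)&=\beta(z)+\tfrac12\|Pv\|^2+\tfrac12\|p-q\|^2-\tfrac12\|p\|^2+\tfrac12\|q\|^2\\
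&=\beta(z)+\tfrac12\|Pv\|^2+\|q\|^2-\gamma r .
\end{aligned}$$

The left side is at most $\varepsilon'$. Both inequalities follow, because $\|v-p\|^2=\|Pv\|^2+\|q\|^2$. ∎

The next lemma shows that steps with little progress reveal degrees of freedom.

*Lemma 2:* Let $M\ge36$ be an integer and let $\rho>0$. Suppose that $M$ steps satisfy

$$\gamma_t\le\rho,\qquad r_t\ge M\rho/2,\qquad \rho r_t\ge\varepsilon'. \tag{13}$$

Then $D(y,36\rho)\ge M/216$.

*Proof:* For these steps, put $\lambda_t=M\rho/(2r_t)\le1$. By (12), $\beta(z_t)\le2\rho r_t$ and $\|v_t-p_t\|^2\le4\rho r_t$. Therefore

$$\lambda_t\beta(z_t)\le M\rho^2,\qquad \|\lambda_t(v_t-p_t)\|^2\le2M\rho^2 .$$

Given $g'$, let $S$ be the set of those steps for which $e_t^Tg'>0$, and define

$$x=x^*+\frac1M\sum_{t\in S}\lambda_t(z_t-x^*).$$

This is a convex combination of $x^*$ and the points $z_t$, so $\beta(x)\le M\rho^2$. Moreover,

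$$A(x-x^*)=\frac\rho2\sum_{t\in S}e_t+\frac1M\sum_{t\in S}\lambda_t(v_t-p_t).$$

By orthonormality, this vector has norm at most $(\frac12+\sqrt2)\rho\sqrt M\le2\rho\sqrt M$. Equation (8) now gives $\phi(x)-\phi^*\le3M\rho^2$.

For any fixed $v$, we have $\mathbb E[1_{\{e_t^Tg'>0\}}\,g'^Tv]=e_t^Tv/\sqrt{2\pi}$. Summing over all $M$ steps and using (11),

$$\mathbb E\,g'^TA(x-x^*)=\frac1{M\sqrt{2\pi}}\sum_t\lambda_t(r_t-\gamma_t)\ge\frac{M\rho/2-\rho}{\sqrt{2\pi}}\ge\frac{M\rho}{6}.$$

Inserting this $x$ in (9) with $s=36\rho$ gives $648\rho^2D(y,36\rho)\ge6M\rho^2-3M\rho^2$. ∎

*Lemma 3:* Let $M$ be an integer with $36\le M\le k$, and let $s\ge\sqrt\varepsilon$.

(a) If $D(y,s)<M/216$, then after any $K\ge1296\|q_0\|^2/s^2+M$ steps we have $\|q_K\|^2\le Ms^2/648$.

(b) Suppose that $D(y,2^{-i}s)<M/216$ for all integers $0\le i\le\log_2(Ms/\sqrt\varepsilon)$. Then a step with $r_t^2\le\varepsilon$ occurs within

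$$1296\,\|q_0\|^2/s^2+8M\ln(Ms^2/\varepsilon)$$

steps.

*Proof:* Put $\bar\rho=s/36$. Then $\bar\rho\ge\sqrt\varepsilon/M$ and $\varepsilon'\le\varepsilon/M\le M\bar\rho^2$. By (11), at most $\|q_0\|^2/\bar\rho^2$ steps have $\gamma_t>\bar\rho$.

(a) Suppose that $\|q_K\|^2>2M\bar\rho^2$. The norms $\|q_t\|$ are nonincreasing, so (12) gives $\gamma_tr_t>M\bar\rho^2$ for all $t<K$. Each step with $\gamma_t\le\bar\rho$ then has $r_t>M\bar\rho$ and satisfies (13) with $\rho=\bar\rho$. By Lemma 2, there are fewer than $M$ such steps. Hence $K<\|q_0\|^2/\bar\rho^2+M$, a contradiction.

(b) It remains to count the steps with $r_t>\sqrt\varepsilon$ and $\gamma_t\le\bar\rho$. They fall into two classes.

Suppose first that $\gamma_t>r_t/M$. Then $\gamma_t^2>\varepsilon/M^2$, and (12) gives

$$\|q_t\|^2\le M\gamma_t^2+\varepsilon/M\le2M\gamma_t^2 .$$

By (11), such a step multiplies $\|q\|^2$ by at most $1-1/(2M)$. It can occur only while $\varepsilon/M^2<\|q_t\|^2\le2M\bar\rho^2$. The number of these steps is therefore at most

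$$1+2M\ln(2M^3\bar\rho^2/\varepsilon)\le1+6M\ln(Ms^2/\varepsilon).$$

Otherwise $\gamma_t\le m_t:=\min\{r_t/M,\bar\rho\}$, and $m_t\ge\sqrt\varepsilon/M$. Choose the integer $i\ge0$ for which $\rho=2^{-i}\bar\rho$ satisfies $\rho/2<m_t\le\rho$. Then (13) holds for this $\rho$, and $2^i\le Ms/(36\sqrt\varepsilon)$. There are at most $\log_2(Ms/\sqrt\varepsilon)$ possible values of $i$. By Lemma 2, each accounts for fewer than $M$ steps.

Adding these counts and the final step gives the stated bound. ∎

### C. The Effect of Noise

Let $x_\mu$ be a minimizer for the data $\mu$, and let $\beta_\mu$ be the corresponding function $\beta$. Put $u_\mu=Ax_\mu$ and $\xi=\mu-u_\mu$, so that $\|\xi\|^2=\sigma^2b$. Writing $v=A(x-x_\mu)$, define

$$H(z)=F(\mu+z)-F(\mu)-z^Tu_\mu=\max_x\big\{z^Tv-\beta_\mu(x)-\tfrac12\|v\|^2\big\}.$$

The function $H$ is convex and nonnegative, vanishes at zero, and has a 1-Lipschitz gradient. Consequently $\|\nabla H\|^2\le2H$, the function $\sqrt{2H}$ is 1-Lipschitz, and $H(\theta z)\le\theta H(z)$ for $0\le\theta\le1$. Set

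$$h=h(g)=\frac{H(2\sigma g)}{4\sigma^2}.$$

*Lemma 4:* We have $\mathbb Eh\le d$ and $\mathbb Ee^{h/4}\le\sqrt2\,e^{d/2}$. Moreover, for $y=\mu+\sigma g$ and every $0<s\le\sigma$,

$$\mathbb E\,e^{D(y,s)/32}\le\sqrt2\,e^{d/2}. \tag{14}$$

*Proof:* Convexity gives $H(z)\le z^T\nabla H(z)$, so $\mathbb Eh\le d$ by Stein's identity.

The variable $Z=\sqrt{2h}$ is a 1-Lipschitz function of $g$. Hence $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2/2}$ for all real $\theta$ [27, Theorem 5.5]. Averaging over $\theta\sim N(0,1/2)$ gives $\mathbb Ee^{(Z-\mathbb EZ)^2/4}\le\sqrt2$. The second claim follows from $h\le2\,\mathbb Eh+(Z-\mathbb EZ)^2$.

We turn to (14). For $s'\le\sigma$, the vector $y+s'g'$ is distributed as $\mu+\nu g$ with $\sigma\le\nu\le\sqrt2\sigma$. By (10) and Jensen's inequality, it suffices to bound $\mathbb E\exp(\operatorname{tr}J/32)$ for each such $\nu$, where $J=J(\mu+\nu g)$.

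Let $H_\nu(g)=H(\nu g)/\nu^2$ and $w=\nabla H_\nu(g)$. The map $g\mapsto g+w$ is Lipschitz and strongly monotone, hence injective, and its Jacobian is $I+J$. The change-of-variables formula for Lipschitz maps [28], applied to the Gaussian density, gives

$$\mathbb E\big[\det(I+J)\,e^{-g^Tw-\|w\|^2/2}\big]\le1. \tag{15}$$

Since $0\preceq J\preceq I$, we have $\det(I+J)\ge2^{\operatorname{tr}J}$.

Write $2\sigma/\nu=1+\eta$, so that $\sqrt2-1\le\eta\le1$. Convexity gives $\eta\,g^Tw\le H_\nu((1+\eta)g)-H_\nu(g)$, and we also have $\|w\|^2/2\le H_\nu(g)$. Therefore

$$g^Tw+\tfrac12\|w\|^2\le\frac{H_\nu((1+\eta)g)}{\eta}=\frac{(1+\eta)^2}{\eta}\,h\le5h .$$

Thus (15) implies $\mathbb E[2^{\operatorname{tr}J}e^{-5h}]\le1$. By Hölder's inequality,

$$\mathbb E\,2^{\operatorname{tr}J/21}=\mathbb E\Big[\big(2^{\operatorname{tr}J}e^{-5h}\big)^{1/21}\big(e^{h/4}\big)^{20/21}\Big]\le\big(\mathbb Ee^{h/4}\big)^{20/21}\le\sqrt2\,e^{d/2}.$$

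Since $(\ln2)/21>1/32$, this proves (14). ∎

The last lemma controls all continuation stages through the single random variable $h$.

*Lemma 5:* For $y=\mu+\sigma g$ and every $\lambda\ge1$,

$$\|u_{\lambda\tau}(y)-u_\mu\|^2\le\lambda^2\sigma^2(8h+2b),\qquad D_{\lambda\tau}(y,\lambda\sigma)\le8h+8d+2b .$$

*Proof:* Consider the problem with data $\mu+z$ and parameter $\lambda\tau$. The amount by which $x_\mu$ is suboptimal for it is

$$\Psi(z)=\max_x\big\{z^Tv-\lambda\beta_\mu(x)-\tfrac12\|v\|^2-(\lambda-1)\xi^Tv\big\}\ge0 .$$

This function differs from $F_{\lambda\tau}(\mu+z)$ by an affine function of $z$.

Put $x'=x_\mu+(x-x_\mu)/\lambda$. Then $v=\lambda A(x'-x_\mu)$, and convexity gives $\beta_\mu(x)\ge\lambda\beta_\mu(x')$. Hence

$$\Psi(z)\le\lambda^2H\big(z/\lambda-(1-1/\lambda)\xi\big)\le\lambda^2\big(2H(z/\lambda)+\sigma^2b\big), \tag{16}$$

where the second inequality holds because $\sqrt{2H}$ is 1-Lipschitz.

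By (8), $\frac12\|u_{\lambda\tau}(y)-u_\mu\|^2\le\Psi(\sigma g)$. Since $H(\sigma g/\lambda)\le2\sigma^2h$, the first claim follows from (16).

For the second claim, $\Psi\ge0$ and (16) give

$$D_{\lambda\tau}(y,\lambda\sigma)\le\frac{2}{\lambda^2\sigma^2}\,\mathbb E_{g'}\Psi(\sigma g+\lambda\sigma g')\le\frac4{\sigma^2}\,\mathbb E_{g'}H(\sigma g/\lambda+\sigma g')+2b .$$

By convexity, $H(\sigma g/\lambda+\sigma g')\le2\sigma^2h(g)+2\sigma^2h(g')$. Finally, $\mathbb Eh\le d$. ∎

### D. Proofs of Theorems 1 and 2

*Proof (Theorem 1):* Let $M=\lceil C_1\Delta\rceil$, where $C_1$ is a large absolute constant. If $M>k$, the result is immediate, because $U$ can grow at most $k$ times. Assume therefore that $M\le k$.

By (14) and Markov's inequality, the hypothesis of Lemma 3(b) with $s=\sigma$ fails with probability at most

$$\big(1+\log_2(M\sigma/\sqrt\varepsilon)\big)\,\sqrt2\,e^{d/2-M/6912}.$$

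By (7), this is at most $\delta/2$ when $C_1$ is large enough. The event concerned does not involve $x^0$. Since $Ax^0\in U$, we have $\|q_0\|\le\|A(x^0-x^*)\|$, and Lemma 3(b) gives the bound. ∎

*Proof (Theorem 2):* Let $M=\lceil C_1(\Delta+b)\rceil$. A round of the outer loop costs at most $2NK$ steps, and any round with $NK>k$ terminates. If $M>k$, the total is $O(k+N)$, which is within the bound. Assume therefore that $M\le k$.

By Lemma 4, for $C_1$ large enough, the following both hold with probability at least $1-\delta$:

- the hypothesis of Lemma 3(b), with $s=\sigma$;
- the inequality $8h+8d+2b<M/216$.

We work on this event. Write $u_j=u_{2^j\tau}(y)$ and $s_j=2^j\sigma$. By Lemma 5, for all $j\ge0$,

$$D_{2^j\tau}(y,s_j)<M/216,\qquad \|u_j-u_\mu\|\le s_j\sqrt{M/216}.$$

Consider a round with $K\ge1297M$. We claim that $\operatorname{dist}(u_j,U)\le s_j\sqrt M$ when stage $j$ begins, where stage $0$ is line 4.

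For $j=N$, the claim holds because $\|u_N\|\le\|y\|\le2^N\sqrt\varepsilon\le s_N$. Suppose it holds for some $j\ge1$. Lemma 3(a), with parameter $2^j\tau$ and $s=s_j$, shows that $\operatorname{dist}(u_j,U)\le s_j\sqrt{M/648}$ at the end of that stage. Hence

$$\operatorname{dist}(u_{j-1},U)\le s_j\sqrt M\Big(\frac1{\sqrt{648}}+\frac{3}{2\sqrt{216}}\Big)\le s_{j-1}\sqrt M,$$

which proves the claim.

By Lemma 3(b), stage $0$ of this round terminates provided that

$$NK\ge T_0:=1296M+8M\ln(M\sigma^2/\varepsilon).$$

The first round that meets both conditions has $K\le2\max\{1297M,\,T_0/N\}$. The total number of steps is thus at most $8\max\{1297MN,\,T_0\}$, which is the stated bound. The accuracy follows from (6). ∎

### E. Proof of Theorem 3

Take $A=[\,G\ \ 0\,]$, where $G$ is $m\times m$ with independent standard normal entries. Then $b=0$ and $d\le k=m$. Choose $\tau$ so small that $\tau c\big((G^{-1}y,0)\big)\le\sigma^2/40$ with probability at least $0.95$. On that event, $\phi^*\le\sigma^2/40$.

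Condition on $y$ and on the internal randomness of the algorithm. We may assume that its right queries to $G$ are orthonormal, and likewise its left queries. With one more query, we may also assume that the first $m$ coordinates $\bar x$ of its output lie in the span of the right queries. The total number of queries is at most $m/20$.

We compare this run with a simulated run that uses an $(m+2)\times m$ Gaussian matrix $G'$. Let $W\subset\mathbb R^m$ be the span of $y$, the left queries, and the answers to right queries so far. The simulator maintains a linear isometry $\Phi:W\to\mathbb R^{m+2}$ with $\Phi y=(y,0,0)$, and it answers queries as follows.

- For a left query $a$, it extends $\Phi$ isometrically to $a$ and answers $G'^T\Phi a$.
- For a right query $v$, it writes $G'v=\Phi a+\zeta$ with $a\in W$ and $\zeta\perp\Phi W$. It draws a uniformly random unit vector $e\perp W$, answers $a+\|\zeta\|e$, and sets $\Phi e=\zeta/\|\zeta\|$.

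Conditionally on the past, the block of a Gaussian matrix orthogonal to all earlier left and right queries is a fresh Gaussian matrix. Answers to left queries therefore have the same conditional law in both runs.

Answers to right queries differ in one respect only. The squared length $X$ of their component orthogonal to $W$ is $\chi^2_\ell$ in the true run and $\chi^2_{\ell+2}$ in the simulation, where $\ell=m-\dim W\ge19m/20$. The likelihood ratio for one such answer is $X/\ell$, and its conditional second moment in the true run is $1+2/\ell$.

The likelihood ratio of the whole transcript thus has second moment at most $e^{2/19}$. The two transcripts are within total variation distance $\frac12\sqrt{e^{2/19}-1}<0.17$.

The residual $\|y-G\bar x\|$ is determined by the transcript. In the simulation, the same function of the transcript equals $\|\Phi y-G'\bar x\|$, which is at least the distance from $\Phi y$ to the range of $G'$. The square of this distance, divided by $\|y\|^2$, has the $\mathrm{Beta}(1,m/2)$ distribution. It exceeds $1/(5m)$ with probability at least $0.9$.

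In the true run, it follows that $\|y-G\bar x\|^2\ge\|y\|^2/(5m)$ with probability at least $0.73$. Also $\|y\|^2\ge m\sigma^2/2$, except with probability at most $e^{-m/16}<0.01$. With probability at least $0.67$, we therefore have both $\phi(x)\ge\sigma^2/20$ and $\phi^*\le\sigma^2/40$. ∎
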